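\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hd}[1]{\medskip\noindent{\bfseries #1}}
\newcommand{\stp}[1]{\smallskip\noindent{\em #1}}

\title{Counting Sources When the Sample Spectrum Does Not Split:\\
A Logarithmic Window for Exact Detection\\ and the Optimal Error Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

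\begin{abstract}
The number $q$ of sources seen by $p$ sensors in white noise can be read
from the sample covariance matrix of $n$ independent snapshots when its
spectrum splits into a noise part and a signal part. We study what is
possible when it does not. The array response is unstructured, $q$ may be
proportional to $p$, and the signal eigenvalues are known only to lie in an
interval $[b_1,b_2]$ above the noise power $\sigma^2$. For complex Gaussian
snapshots and known $\sigma^2$, the least sample size that determines every
$q$ exactly, with a fixed error probability below $1/2$, is
$\big(\frac{b_1+\sigma^2}{b_1-\sigma^2}\big)^2p\,(1-\delta_p)$, where
$\delta_p$ lies between positive multiples of $(\log p)^{-2/3}$ and
$(\log\log p/\log p)^{2/3}$. Exact detection therefore survives the closing
of the spectral gap. When the population spectrum converges and $p/n$ tends
to a limit beyond the splitting threshold, the best possible error in $q$ is
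$p^{\theta+o(1)}$, where $\theta\in(0,1)$ is an explicit harmonic measure.
One detector attains this error without knowing $\sigma^2$, under a fourth
moment condition, and no detector does better on Gaussian data.
\end{abstract}

\section{Introduction}

In white noise, the number $q$ of sources received by $p$ sensors is the
number of eigenvalues of the covariance matrix $R$ that exceed the noise
power. Only the sample covariance matrix $\widehat R$ of $n$ snapshots is
observed. Silverstein and Combettes \cite{SC} showed that, even if $q$ and
$n$ are both comparable to $p$, the limiting spectrum of $\widehat R$ splits
into a noise part and a signal part as soon as $p/n$ is below a computable
threshold. Bai and Silverstein \cite{BS98,BS99} later proved that the two
parts then contain exactly $p-q$ and $q$ eigenvalues. It is also suggested in
\cite[Section 3.3]{SC} that $q$ might still be inferred after the two parts
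have merged. This raises two questions. How many snapshots does exact
detection really need? How large is the unavoidable error when fewer are
available?

For a bounded number of sources, detection is governed by the phase
transition of spiked models \cite{BaS,KN,NE}, and likelihood ratios below the
transition are known \cite{OMH}. For a proportional number, the estimators of
\cite{Mes} assume separated clusters. Those of \cite{BCY,YKN} do not, but they
assume a fixed number of distinct population eigenvalues. Without that
assumption, the Marchenko--Pastur equation can be inverted consistently
\cite{ElK}. The closest result is that of Deitmar \cite{Dei}, who estimates
the Stieltjes transform of the population spectrum at rate $n^{\epsilon-1}$ on
a certain domain. This controls the number of eigenvalues that a contour in
the domain can enclose, but no such contour isolates the noise eigenvalue once
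the gap has closed. We know of no published rate or minimax lower bound for
$q$ in that regime when the signal spectrum is arbitrary.

We answer both questions for signal eigenvalues in a known interval.
Theorem~4 treats Gaussian data with known noise power. It shows that exact
detection remains possible with a relative deficit of snapshots of order
$(\log p)^{-2/3}$ below the worst-case splitting threshold, and that this
order is optimal up to a factor $(\log\log p)^{2/3}$. Theorem~3 shows that
further from the threshold the optimal error is a power of $p$, and it
identifies the power. The lower bounds hold for all functions of the data.
They rest on Theorem~2, a total variation bound for two sample spectra.

Section~2 collects the random matrix theory and states Theorem~2. Section~3
contains the results on detection, and Section~4 lists what remains open. The
proofs are in the Appendix (Section~5).

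\section{Spectral Theory of Random Matrices}

Throughout, $\ell=\log p$, and $c,C$ are positive constants that may change
from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm,
$\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\Rightarrow$ for weak
convergence. The matrix $Z$ is $p\times n$ with i.i.d.\ standard complex
Gaussian entries. The empirical spectral measure of a matrix $T$ is $H^T$.

For $y>0$ and a probability measure $H$ with compact support in $(0,\infty)$,
put $S_H(u)=\int(t-u)^{-1}dH(t)$ and
\begin{equation}
\Phi_{y,H}(u)=y\int\frac{t^2\,dH(t)}{|t-u|^2},\qquad
\psi_{y,H}(u)=u-yu\int\frac{t\,dH(t)}{t-u}.
\end{equation}
On the real axis these are the functions $g$ and $f$ of \cite{SC}, evaluated
at $-1/u$. We drop the subscripts when possible, and the subscript $T$ stands
for $(p/n,H^T)$. We have
\begin{equation}\label{kap}
\kappa(u,u'):=\frac{\psi(u)-\psi(u')}{u-u'}
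=1-y\int\frac{t^2\,dH(t)}{(t-u)(t-u')},\qquad
\Re\kappa(u,u')\ge1-\frac{\Phi(u)+\Phi(u')}2 .
\end{equation}
In particular $\Im\psi(u)=(1-\Phi(u))\Im u$. Define
\[
K=\{u\in\CC:\Phi(u)>1\},\qquad \cO=\{u\in\CC\setminus\RR:\Phi(u)<1\}.
\]
The set $K$ is open and bounded. Since $\Phi$ is strictly decreasing in
$|\Im u|$, the components of $K$ are symmetric and simply connected. The
additive analogue of $K$ is due to Biane \cite{Bia}.

For $z\in\CC^+$, the equation $\psi(u)=z$ has exactly one solution
$u(z)\in\CC^+$, and $\cA(z)=-1/u(z)$ is the Stieltjes transform of a
probability measure on $[0,(1+\sqrt y)^2\max\supp H]$ \cite{MP,SB}. Thus
$z\mapsto u(z)$ maps $\CC^+$ conformally onto $\cO\cap\CC^+$.

Let $\widehat R=n^{-1}\sum_{j\le n}X_jX_j^*$, where the $X_j\in\CC^p$ are
i.i.d., $\EE X_1X_1^*=R$, $\|R\|\le C$, and
\begin{equation}\label{quad}
\EE|X_1^*AX_1-\tr AR|^2\le Cp\|A\|^2\quad\text{for every matrix }A.
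\end{equation}
The empirical counterpart of $\cA$ is
$\widehat\cA(z)=n^{-1}\big(\tr(\widehat R-z)^{-1}-(n-p)/z\big)$.

For $T=\operatorname{diag}(t_i)$ we also use the Hermitian matrix
\[
\cX=\frac1{\sqrt n}\begin{pmatrix}0&T^{1/2}Z\\Z^*T^{1/2}&0\end{pmatrix},
\qquad G(\zeta)=(\cX-\zeta)^{-1},\quad\zeta\in\CC^+.
\]
The resolvent of its free model \cite{HT} has expectation
$M=\operatorname{diag}(g_1,\dots,g_p,g,\dots,g)$, where
\begin{equation}\label{dyson}
-1/g_i=\zeta+t_ig,\qquad -1/g=\zeta+n^{-1}\textstyle\sum_it_ig_i,\qquad
\Im g,\ \Im g_i>0 .
\end{equation}
Explicitly, $g=\zeta\cA_T(\zeta^2)$. With $u=-\zeta/g$ we have
$\psi_T(u)=\zeta^2$ and $1+\zeta g_i=t_i/(t_i-u)$. The function $\tr M$ is the
Stieltjes transform of a measure $\mu$ of mass $n+p$. We use the following
known results.

\hd{Theorem 1.}
\begin{enumerate}
\item[(i)] \cite{BZ} If $p/n\to y$ and $H^R\Rightarrow H$, then
$\widehat\cA\to\cA$ in probability, locally uniformly on $\CC^+$.
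\item[(ii)] \cite{BS04} Suppose in addition that the $X_j$ are circular
complex Gaussian. Off $[0,(1+\sqrt y)^2\limsup\|R\|]$, the finite-dimensional
laws of $\xi=n(\widehat\cA-\cA_R)$ converge to those of a centered Gaussian
process $\xi_\infty$ with
\[
\EE\,\xi_\infty(z)\xi_\infty(z')
=\frac{\cA'(z)\cA'(z')}{(\cA(z)-\cA(z'))^2}-\frac1{(z-z')^2}.
\]
\item[(iii)] \cite[Theorems 2.1, 2.8 and Corollary 2.9]{BBH} Let $p/n$ and the
$t_i$ range over a compact subset of $(0,\infty)$. Then
\[
\|\EE G(\zeta)-M(\zeta)\|\le\frac C{n(\Im\zeta)^5},\qquad
\Big|\EE\tr\phi(\cX)-\int\phi\,d\mu\Big|\le C\|\phi\|_{W^{6,1}} .
\]
For large $n$, with probability at least $1-e^{-\sqrt n}$, every eigenvalue of
$\cX$ is within $n^{-1/5}$ of $\supp\mu$.
\end{enumerate}

Our first result says that a motion of the population eigenvalues is invisible
if it barely changes their logarithmic potential outside $K$.

\hd{Theorem 2.} Let $0<a<b$, let $p/n$ lie in a compact subset of
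$(0,\infty)\setminus\{1\}$, and let $p$ be large enough in terms of these
data. Let $T_\tau=\operatorname{diag}(t_i(\tau))$, $0\le\tau\le1$, be a $C^1$
path with entries in $[a,b]$, and put $U_\tau=\{u:\Phi_{T_\tau}(u)<1+1/\ell\}$.
Suppose that, for every $\tau$, the set $U_\tau$ is at distance at least
$1/\ell$ from the spectrum of $T_\tau$ and
\begin{equation}\label{hyp}
\sup_{u\in U_\tau}\Big|\sum_i\frac{\dot t_i}{t_i-u}\Big|\le\varepsilon,
\qquad\frac1n\sum_i\dot t_i^{\,2}\le\varepsilon^2 .
\end{equation}
Then the joint laws of the singular values of $T_0^{1/2}Z$ and of
$T_1^{1/2}Z$ are at total variation distance at most $\ell^{82}\varepsilon$.

\medskip
Thus every population eigenvalue may move by a negative power of $\log p$. If
the eigenvectors were known, a typical displacement much larger than $1/p$
would be detected. The proof uses the coupling of Dyson Brownian motions from
\cite{BEYY}, its interpolated form \cite{LSY}, and the observable of Bourgade
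\cite{Bou}, all introduced to prove universality. Here they are combined with
an energy inequality that needs no local law.

\section{Application to Signal Detection}

\subsection{The Problem and Its Assumptions}

The snapshots $X_1,\dots,X_n$ are i.i.d.\ copies of $AS+N$. The matrix $A$ is
an unknown $p\times q$ matrix of rank $q<p$, the signal $S$ has a nonsingular
covariance matrix $R_S$, and $N$ is independent white noise. Hence
$R=AR_SA^*+\sigma^2I$. Fix
\[
\cN=[a_1,a_2],\qquad\cS=[b_1,b_2],\qquad0<a_1\le a_2<b_1<b_2 .
\]
We call $R$ {\em admissible} if $\sigma^2\in\cN$ and its $q$ signal
eigenvalues lie in $\cS$. Nothing else is assumed about $q$, $A$ or $R_S$. We
always assume \eqref{quad}, which holds in the linear model of \cite{SC} when
the entries have a finite fourth moment. ``Gaussian'' means centered circular
complex Gaussian. A {\em detector} is any measurable function of the
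snapshots.

Let $\cH$ be the compact set of measures $(1-y_1)\delta_{\sigma^2}+y_1H_1$,
where $\sigma^2\in\cN$, $0\le y_1\le1$, and $H_1$ is a probability measure on
$\cS$.

\subsection{General Analysis}

Fix $y>0$ and $H\in\cH$ with $y_1<1$, so that $\sigma^2\in K$. Define
\begin{equation}
\theta=\PP\big(\text{planar Brownian motion started at $\sigma^2$ hits
$\cS$ before it leaves }K\big).
\end{equation}

\hd{Proposition 1.} We have $\theta<1$. Moreover, $\theta>0$ if and only if
$y>\tilde y$, where
\[
1/\tilde y=\inf_{\sigma^2<u<b_1}\int\frac{t^2\,dH(t)}{(t-u)^2}.
\]

When $b_1=\min\supp H_1$, the inequality $y<\tilde y$ is exactly the splitting
condition of \cite[Proposition 2]{SC}.

Our detector is a least squares inversion of the Marchenko--Pastur equation,
in the spirit of \cite{ElK}. With $\hat\beta(z)=-z\widehat\cA(z)$, let
\[
\mathcal R(z,H')=\frac1p\tr(\widehat R-z)^{-1}
-\int\frac{dH'(t)}{\hat\beta(z)t-z}.
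\]
Let $\widehat H$ be a measurable minimizer over $H'\in\cH$ of the area integral
\begin{equation}\label{ls}
\int_{\CC^+}|\mathcal R(z,H')|^2\,e^{-|z|-1/\Im z}\,d^2z ,
\end{equation}
and let $\hat q$ be the integer nearest to $p\widehat H(\cS)$. This detector
knows only $\cN$ and $\cS$.

\hd{Theorem 3.} Let $p/n\to y$ and $\epsilon>0$.
\begin{enumerate}
\item[(i)] For every sequence of admissible models with $H^R\Rightarrow H$,
\[
\PP\big(|\hat q-q|>p^{\theta+\epsilon}\big)\to0 .
\]
\item[(ii)] Suppose that $\theta>0$. For every sequence of detectors
$\tilde q$, which may depend on $\sigma^2$ and $H$, there are admissible
Gaussian models with noise power $\sigma^2$ and $H^R\Rightarrow H$ such that
\[
\liminf\PP\big(|\tilde q-q|\ge p^{\theta-\epsilon}\big)\ge1/2 .
\]
\end{enumerate}

The data reveal $S_{H^R}$ on $\cO$ to precision $1/p$, and $q$ is recovered
from a residue at $\sigma^2$. Power laws of this kind are familiar in analytic
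continuation \cite{GH}. Part (ii) says that no other feature of the data
improves the exponent. The hard spectra are built by a conformal version of
moment matching; see \cite{FOW} for moment matching in a related quantum
problem.

We turn to exact detection. Let $\cN=\{\sigma^2\}$ and
\[
\mathcal E(p,n)=\inf_{\tilde q}\,\sup_R\,\PP(\tilde q\ne q),
\]
where the supremum is over all admissible Gaussian models, whatever their $q$.
Put
\begin{equation}
y_*=\Big(\frac{b_1-\sigma^2}{b_1+\sigma^2}\Big)^2,\qquad
u_*=\frac{2\sigma^2b_1}{b_1+\sigma^2},\qquad
H_*=\frac{\sigma^2\delta_{\sigma^2}+b_1\delta_{b_1}}{b_1+\sigma^2}.
\end{equation}
For $t\in\{\sigma^2\}\cup\cS$ we have $y_*t^2\le(t-u_*)^2$, with equality at
$\sigma^2$ and $b_1$. The function $\Phi_{y_*,H_*}$ attains its minimum over
$(\sigma^2,b_1)$ at $u_*$. Hence $y_*$ is the smallest value of $\tilde y$,
and it is attained at $H_*$.

\hd{Theorem 4.} There is a constant $C_*=C_*(\sigma^2,b_1,b_2)$ such that the
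following hold as $p\to\infty$.
\begin{enumerate}
\item[(i)] If $n\ge\big(1-o((\log p)^{-2/3})\big)\,p/y_*$, then
$\mathcal E(p,n)\to0$.
\item[(ii)] If $n\le\big(1-C_*(\log\log p/\log p)^{2/3}\big)\,p/y_*$, then
$\liminf\mathcal E(p,n)\ge1/2$.
\end{enumerate}
Consequently, for $0<\alpha<1/2$, the least $n$ with
$\mathcal E(p,n)\le\alpha$ is $(1-\delta_p)\,p/y_*$, where for large $p$
\[
c_\alpha(\log p)^{-2/3}\le\delta_p\le C_*(\log\log p/\log p)^{2/3},
\qquad c_\alpha>0 .
\]

For $n<p/y_*$ the spectrum predicted for $H_*$ has no gap. Part (i) shows that
every $q$ can nevertheless be found exactly, with up to $o(p/(\log p)^{2/3})$
fewer snapshots. The detector, given in \eqref{det}, averages smoothed counts
over many scales near the point where the gap closed.

The exponent $2/3$ comes from the shape of $K$. At $y=y_*(1+\delta)$, the set
$K$ for $H_*$ has two lobes of opening $2\pi/3$, joined by a neck of width
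about $\sqrt\delta$. Brownian motion crosses the neck with probability about
$\delta^{3/2}$, so $p^\theta$ starts to grow when $\delta^{3/2}\log p$ is of
order one.

\subsection{Specific Cases}

The exponent is explicit for few sources and for few snapshots.

\hd{Proposition 2.}
\begin{enumerate}
\item[(i)] If $H=\delta_{\sigma^2}$ and $b_1<\sigma^2(1+\sqrt y)\le b_2$, then
\[
\theta=1-\frac4\pi\arctan\sqrt r,\qquad r=\frac{b_1-\sigma^2}{\sigma^2\sqrt y}.
\]
\item[(ii)] For every $H$ with $y_1<1$,
\[
\lim_{y\to\infty}(1-\theta)\log y
=2\operatorname{arccosh}\frac{b_1+b_2-2\sigma^2}{b_2-b_1}.
\]
\end{enumerate}

Case (i) is that of $q=o(p)$ sources, some of which may be too weak to produce
outliers. For example, if $n=p$, $b_1=4\sigma^2/3$ and $b_2\ge2\sigma^2$, they
can be counted to within $p^{1/3+o(1)}$, and the exponent $1/3$ cannot be
lowered.

\section{Conclusion}

For an unstructured array, the closing of the gap does not end exact
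detection. It opens a window of relative width $(\log p)^{-2/3+o(1)}$, after
which the optimal error grows as a power of $p$ given by a harmonic measure.

The factor $(\log\log p)^{2/3}$ in Theorem~4 comes from the logarithmic loss
in Theorem~2, and we have not removed it. Theorem~4 assumes a known noise
power, and our lower bounds are proved for complex Gaussian data. They do not
apply to detectors that exploit a known array geometry.

\section{Appendix: Proofs}

\hd{Proof of Theorem 2.} Put $s=\ell^{-2}$ and $\eta=\ell^{-10}$. If
$T=T_\tau-s'I$ with $0\le s'\le2s$, then
$\Phi_{T_\tau}(u+s')\le(1-2s/a)^{-2}\Phi_T(u)$. Therefore
\begin{equation}\label{shift}
\Phi_T(u)<1\quad\Longrightarrow\quad u+s'\in U_\tau .
\end{equation}

\stp{Step 1: no eigenvalue is isolated.} For such a $T$, let $x_k$ be the
$n+p$ eigenvalues of $\cX$. We claim that, with probability at least
$1-n^{-10}$,
\begin{equation}\label{good}
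|x_k|\le C_0\quad\text{and}\quad
W_k:=\frac1n\sum_l\frac1{(x_k-x_l)^2+\eta^2}\ge\ell^4\quad\text{for all }k.
\end{equation}
Let $u=-\zeta/g$ and $h(\zeta)=1-\Phi_T(u)$. From \eqref{dyson},
\begin{equation}\label{him}
h\,\Im g=\Im\zeta\Big(|g|^2+\frac1n\sum_i\frac{t_i}{|t_i-u|^2}\Big),\qquad
\tr M=2ng+\frac{n-p}\zeta=2\sum_ig_i+\frac{p-n}\zeta .
\end{equation}
So $h>0$. By \eqref{shift}, $|t_i-u|\ge1/\ell$ for all $i$, whence
$|\nabla\Phi_T(u)|\le2\ell$. Also $\psi_T'(u)\,du/d\zeta=2\zeta$, and
$|\psi_T'(u)|\ge h$ by \eqref{kap}. It follows that
$|\nabla h^2|\le8\ell|\zeta|$. In particular $h$ extends continuously to $\RR$.

By Cauchy--Schwarz, $|\zeta g|=|\psi_T(u)/u|\le1+\sqrt{p/n}$. If $x\ne0$ and
$h(x)>0$, then \eqref{him} gives $\Im\tr M=O(\Im\zeta)$ near $x$, so
$x\notin\supp\mu$. At a nonzero $x\in\supp\mu$ we thus have $h(x)=0$ and
$h(x+i\eta)\le C\ell^{-9/2}$. Then \eqref{him} gives
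\[
\Im\tr M(x+i\eta)\ge n\Im g\ge cn\eta\,\ell^{9/2}.
\]
The last bound also holds at $x=0$, since $\Im\tr M(i\eta)\ge|n-p|/\eta$.

As a function of $Z$, $\tr G(x+i\eta)$ is $C\eta^{-2}$-Lipschitz. Gaussian
concentration, a net in $x$ and Theorem~1(iii) give
$\sup_{|x|\le C_0}|\tr(G-M)(x+i\eta)|\le\sqrt n$ with probability at least
$1-n^{-11}$. Finally, $W_k=\Im\tr G(x_k+i\eta)/(n\eta)$, the point $x_k$ is
within $n^{-1/5}$ of the bounded set $\supp\mu$, and $n^{-1}\tr M$ is
$C\eta^{-2}$-Lipschitz. This proves \eqref{good}.

\stp{Step 2: coupling.} Start from $n^{-1/2}(T_\tau-2sI)^{1/2}Z$ and add
$n^{-1/2}$ times a standard complex Brownian matrix. At time $r$ the sum has
the law of $n^{-1/2}(T_\tau-2sI+rI)^{1/2}Z$. The nonzero eigenvalues of $\cX$,
labeled so that $x_{-k}=-x_k$, do not collide, do not reach $0$, and solve
\cite{KO}
\begin{equation}\label{dbm}
dx_k=\frac{dB_k}{\sqrt{2n}}+\frac1{2n}\sum_{l\ne k}\frac{dr}{x_k-x_l}.
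\end{equation}
Here the $B_k$, $k>0$, are independent real Brownian motions, $B_{-k}=-B_k$,
and the sum includes the $|n-p|$ zero eigenvalues. Let $x^\tau(r)$ solve
\eqref{dbm} with the same $Z$ and the same $B_k$ for all $\tau$.

The noise is additive, so for each $\tau$ the derivative
$v=\partial_\tau x^\tau$ exists almost surely. It vanishes on the zero
eigenvalues, and otherwise
\[
\frac{dv_k}{dr}=-\frac1{2n}\sum_{l\ne k}\frac{v_k-v_l}{(x_k-x_l)^2}.
\]
The drift in \eqref{dbm} is the gradient of a concave function, so the
distance between two solutions does not increase. Hence $x^\tau(s)$ is
Lipschitz in $\tau$, and $x^1(s)-x^0(s)=\int_0^1v(s)\,d\tau$.

Fix $\tau$ and put $F_r(\zeta)=\sum_kv_k/(x_k-\zeta)$. Then
\begin{equation}\label{energy}
\frac d{dr}\|v\|^2\le-\frac1{2n}\sum_{k,l}
\frac{(v_k-v_l)^2}{(x_k-x_l)^2+\eta^2}
=-\sum_kW_kv_k^2+\frac1{n\eta}\sum_kv_k\,\Im F_r(x_k+i\eta).
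\end{equation}
In particular $\|v\|$ is nonincreasing. By \eqref{hyp},
$\EE\|v(0)\|^2\le\EE\|\partial_\tau\cX\|_2^2\le Cn\varepsilon^2$.

\stp{Step 3: the size of $F_r$.} Let $T=T_\tau-2sI$, and let $\Lambda$ be the
matrix $\dot T_\tau T^{-1}$ padded with zeros. At time $0$ we have
$\partial_\tau\cX=\frac12(\Lambda\cX+\cX\Lambda)$, so
$F_0(\zeta)=\tr\Lambda(I+\zeta G)$. With $M$ in place of $G$, this becomes
$\sum_i\dot t_i/(t_i(\tau)-u-2s)$, which is at most $\varepsilon$ in modulus
by \eqref{shift} and \eqref{hyp}. Next, $\|\Lambda\|_2\le C\varepsilon\sqrt n$
and $\sum_i|\Lambda_{ii}|\le C\varepsilon n$. Theorem~1(iii) and the Gaussian
Poincar\'e inequality therefore give
\begin{equation}\label{F0}
\EE|F_0(\zeta)|\le C\varepsilon\eta^{-6}\qquad
(\Im\zeta\ge\eta/2,\ |\zeta|\le C/\eta).
\end{equation}

Put $m_r(\zeta)=(2n)^{-1}\sum_k(x_k-\zeta)^{-1}$. By It\^o's formula and the
symmetry of the spectrum, $\sum_k\log(x_k-\zeta)$ has drift
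$-nm_r^2+(n-p)^2/(4n\zeta^2)$. The drift of $F_r$ is the derivative of this
function of $x$ in the direction $v$. Thus
\[
dF_r=m_r\,\partial_\zeta F_r\,dr
-\frac1{\sqrt{2n}}\sum_{x_k\ne0}\frac{v_k\,dB_k}{(x_k-\zeta)^2}.
\]
Given $r\le s$ and a bounded $\zeta$ with $\Im\zeta\ge\eta/2$, solve the
deterministic equation $d\zeta_{r'}/dr'=-(\EE m_{r'})(\zeta_{r'})$ backward
from $\zeta_r=\zeta$. Along this curve $\Im\zeta_{r'}\ge\eta/2$ and
$|\zeta_{r'}|\le C/\eta$. We obtain
\[
F_r(\zeta)=F_0(\zeta_0)+\int_0^r\big((m_{r'}-\EE m_{r'})\,
\partial_\zeta F_{r'}\big)(\zeta_{r'})\,dr'+\text{a martingale}.
\]
The Poincar\'e inequality gives $\Var m_{r'}\le Cn^{-2}\eta^{-4}$, and
$|\partial_\zeta F_{r'}|\le C\sqrt n\,\eta^{-2}\|v(0)\|$. The martingale has
quadratic variation at most $Cn^{-1}\eta^{-4}\|v(0)\|^2$. Together with
\eqref{F0}, these bounds yield $\EE|F_r(\zeta)|\le C\varepsilon\eta^{-6}$. By
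the mean value inequality on discs of radius $\eta/2$,
\[
\EE F_r^*\le C\varepsilon\eta^{-7},\qquad
F_r^*:=\sup_{|x|\le C_0}|F_r(x+i\eta)|.
\]

\stp{Step 4: conclusion.} Let $\Omega_r$ be the event that \eqref{good} fails
at time $r$. From \eqref{energy},
\[
\frac d{dr}\|v\|\le-\frac{\ell^4}2\|v\|+\frac{CF_r^*}{\eta\sqrt n}
+\ell^4\|v(0)\|\,1_{\Omega_r}.
\]
Integrate over $[0,s]$ and take expectations. Since $\ell^4s=\ell^2$ and
$\PP(\Omega_r)\le n^{-10}$, we get
$\EE\|v(s)\|\le C\varepsilon\eta^{-8}n^{-1/2}$. The same bound follows for
$\EE\|x^1(s)-x^0(s)\|$.

Now place the positive entries of $x^\tau(s)$ on the diagonal of a $p\times n$
matrix and add $\sqrt{s/n}\,Z'$, where $Z'$ is an independent copy of $Z$. By
unitary invariance, the singular values of the result have the law of those of
$n^{-1/2}T_\tau^{1/2}Z$. Given $x^0(s)$ and $x^1(s)$, the two Gaussian
matrices are at total variation distance at most
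$\sqrt{n/s}\,\|x^1(s)-x^0(s)\|$. The expectation of this quantity is at most
$C\ell^{81}\varepsilon$. \hfill$\square$

\medskip
Both lower bounds will come from the following lemma. Its constants are
uniform in the domain $D$, which may vary with $p$.

\hd{Lemma 1.} Fix $\sigma^2\in\cN$ and $\cS'=[e_1,e_2]\subset(b_1,b_2)$ with
$e_1<e_2$. Let $p/n$ lie in a compact subset of $(0,\infty)\setminus\{1\}$.
Let $D$ be a simply connected domain, symmetric about $\RR$, that lies in a
fixed disc and contains $\sigma^2$ and a fixed neighborhood of $\cS'$. Let
$\omega(u)$ be the probability that Brownian motion from $u$ hits $\cS'$
before leaving $D$, and put $\omega_0=\omega(\sigma^2)$.

Let $t_1,\dots,t_{p'}\in\{\sigma^2\}\cup\cS$, $p'\le p-p\ell^{-3/4}$, be a
list in which each value occurs at least $p/\ell$ times, and suppose that
\begin{equation}\label{bg}
\frac1n\sum_{i\le p'}\frac{t_i^2}{|t_i-u|^2}\ge1+\frac1\ell
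\quad\text{whenever }\dist(u,D)\le\frac1\ell .
\end{equation}
If $k=\lfloor p^{\omega_0}\ell^{-90}\rfloor\ge1$, then for every detector
there is an admissible Gaussian model, with noise power $\sigma^2$ and with
the list among its eigenvalues, such that
$\PP(|\tilde q-q|\ge k/2)\ge1/2-o(1)$.

\hd{Proof.} We move $k$ eigenvalues from $\sigma^2$ to $b_1$ and hide this by
small displacements of eigenvalues in $\cS'$.

\stp{Step 1: nodes.} The set $D\cap\RR$ is an interval. Let $\varphi$ map $D$
conformally onto the unit disc and be real and increasing on $D\cap\RR$. For
real $t,s$, the Green function of $D$ is
\[
\mathcal G(t,s)=\log\Big|\frac{1-\varphi(t)\varphi(s)}{\varphi(t)-\varphi(s)}\Big|.
\]
It decreases when either point moves away from the other.

Write $\omega(u)=\int\mathcal G(u,s)\,d\nu(s)$ with $\nu$ a positive measure
on $\cS'$. By the maximum principle, $1-\omega$ is at most $C$ times the Green
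function of $\CC\setminus\cS'$ with pole at infinity. Comparing normal
derivatives on $\cS'$ shows that $\nu$ is at most $C$ times the arcsine law.
Choose $e_1=s_1<\dots<s_N\le e_2$ with $\nu([s_j,s_{j+1}])=1/\ell$ and
$\nu([s_N,e_2])\le1/\ell$. Then $N\le C\ell$ and $s_{j+1}-s_j\ge c\ell^{-2}$.

By monotonicity, $\mathcal G(s_j,s_i)$ is at most the $\nu$-average of
$\mathcal G(s_j,\cdot)$ over the interval adjacent to $s_i$ on the side of
$s_j$. Likewise, $\mathcal G(\sigma^2,s_i)$ is at least the $\nu$-average of
$\mathcal G(\sigma^2,\cdot)$ over the interval to the right of $s_i$. Since
$\omega=1$ on $\cS'$, we get, for all $j$ and all $t\in[\sigma^2,b_1]$,
\begin{equation}\label{nodes}
\sum_{i\ne j}\mathcal G(s_j,s_i)\le\ell+C,\qquad
\sum_{i\ne j}\mathcal G(t,s_i)\ge\omega_0\ell-C .
\end{equation}
Here we also used $\mathcal G(t,s_j)\le C$. For $s$ near $\cS'$, and $t$
either near $\cS'$ or in $[\sigma^2,b_1]$, the function
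$\mathcal G(t,s)+\log|t-s|$ is harmonic in $s$ and bounded. So
$|\partial_s\mathcal G(t,s)|\le C/|t-s|$. Hence \eqref{nodes} remains true if
each node is moved by at most $\ell^{-4}$.

\stp{Step 2: a quadrature rule.} Put $w=\varphi(t)$, $w_j=\varphi(s_j)$ and
$\mathcal B(z)=\prod_j(z-w_j)/(1-w_jz)$. For $f$ bounded and analytic on $D$,
the residue theorem gives
\[
f(t)-\sum_jc_jf(s_j)=\frac{\mathcal B(w)}{2\pi i}\oint_{|z|=1}
\frac{f(\varphi^{-1}(z))}{\mathcal B(z)}\,\frac{(1-w^2)\,dz}{(z-w)(1-wz)},
\]
where
\[
c_j=\frac{\mathcal B(w)(1-w^2)}{\mathcal B'(w_j)(w-w_j)(1-ww_j)}
\]
is a real and smooth function of $t$ and the nodes. The kernel of the integral
is the Poisson kernel, and $|\mathcal B|=1$ on the circle. Moreover,
$(1-w^2)(1-w_j^2)\le(1-ww_j)^2$ gives
$\log|c_j|\le\sum_{i\ne j}(\mathcal G(s_j,s_i)-\mathcal G(t,s_i))$. By
\eqref{nodes},
\begin{equation}\label{rule}
\Big|f(t)-\sum_jc_jf(s_j)\Big|\le Cp^{-\omega_0}\sup_D|f|,\qquad
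|c_j|\le Cp^{1-\omega_0}.
\end{equation}

\stp{Step 3: the path.} Let $m=\lfloor p/\ell^2\rfloor$. The diagonal of
$T_\tau$ consists of the given list, $k$ copies of
$t(\tau)=\sigma^2+\tau(b_1-\sigma^2)$, $m$ copies of each $s_j(\tau)$, and
copies of $\sigma^2$ in the remaining places. There is room, since
$Nm+k\le Cp/\ell$. The nodes start at the points of Step~1 and solve
\[
m\dot s_j=-k\,\dot t\,c_j .
\]
By \eqref{rule}, $|\dot s_j|\le C\ell^{-88}$ as long as no node has moved by
more than $\ell^{-4}$. The solution therefore exists on $[0,1]$ and stays in
$\cS$.

By \eqref{bg}, $U_\tau$ is at distance at least $1/\ell$ from $D$, which
contains all eigenvalues outside the list. It is at distance at least
$c\ell^{-1/2}$ from the values in the list, because of their multiplicity. For
$u\in U_\tau$, apply \eqref{rule} to $f=1/(\,\cdot-u)$. This gives
$|\sum_i\dot t_i/(t_i-u)|\le C\ell^{-89}$. Since $\omega_0\le1-c$, we also
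have $n^{-1}\sum_i\dot t_i^{\,2}\le Cp^{-c}+C\ell^{-176}$. By Theorem~2, the
singular value laws for $T_0$ and $T_1$ are within $C\ell^{-6}$ in total
variation.

Let $R=VT_\tau V^*$ with $V$ Haar unitary and $\tau\in\{0,1\}$. Both choices
are admissible, and their values of $q$ differ by $k$. The data matrix is
unitarily invariant on both sides, so its conditional law given its singular
values does not depend on $\tau$. The two laws of the data are thus within
$C\ell^{-6}$. Averaged over $V$ and $\tau$, the probability that
$|\tilde q-q|\ge k/2$ is then at least $1/2-C\ell^{-6}$. \hfill$\square$

\medskip
Both upper bounds will use the next lemma. For $u_0\notin\cS$, let
$\theta(u_0)$ be the probability that Brownian motion from $u_0$ hits $\cS$
before leaving $K$. It is zero if $u_0\notin K$.

\hd{Lemma 2.} Consider admissible models with $p/n\to y$ and
$H^R\Rightarrow H\in\cH$. Let $\sigma_p^2$ and $\hat\sigma^2$ be the noise
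powers of $H^R$ and $\widehat H$, and put
\[
\Delta=S_{\widehat H}-S_{H^R},\qquad
\Psi(u)=(\sigma_p^2-u)(\hat\sigma^2-u)\Delta(u).
\]
Then $\widehat H\Rightarrow H$ in probability. For $u_0\notin\cS$ and
$\epsilon>0$, $\Psi=O_\PP(p^{\theta(u_0)-1+\epsilon})$ uniformly on some fixed
neighborhood of $u_0$.

\hd{Proof.}
\stp{Step 1: the residual at $H^R$.} In this step, $\lesssim$ hides a factor
$C(|z|+1/\Im z)^C$. Let $Q=(\widehat R-z)^{-1}$, let $Q_j$ be the same matrix
with $X_j$ removed, and let $\beta_j=(1+X_j^*Q_jX_j/n)^{-1}$. Then
\[
|\beta_j|\le|z|/\Im z,\qquad\Im\beta_j\le0,\qquad QX_j=\beta_jQ_jX_j,\qquad
\hat\beta=n^{-1}\textstyle\sum_j\beta_j .
\]
For a deterministic $A$ with $\|A\|\lesssim1$, we have
$\tr A(Q_j-Q)=\beta_jX_j^*Q_jAQ_jX_j/n$. Replace both quadratic forms on the
right, including the one in $\beta_j$, by their means over $X_j$. By
\eqref{quad}, the mean square error is $\lesssim1/n$. The Efron--Stein
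inequality then gives $\Var\tr AQ\lesssim1$, and the same holds for $Q_1$.
Consequently $\Var\beta_1\lesssim1/n$ and $\Var(X_1^*AQ_1X_1)\lesssim n$.

Put $\bar\beta=\EE\beta_1$ and $\bar Q=(\bar\beta R-z)^{-1}$, so that
$\|\bar Q\|\le1/\Im z$. From $\bar Q-Q=Q(\widehat R-\bar\beta R)\bar Q$,
\[
\EE\tr(\bar Q-Q)=\EE\big[(\beta_1-\bar\beta)X_1^*\bar QQ_1X_1\big]
+\bar\beta\,\EE\tr R\bar Q(Q_1-Q).
\]
Both terms are $\lesssim1$ in modulus. Replacing $\bar\beta$ by $\hat\beta$
changes $\tr\bar Q$ by
$\lesssim p|\hat\beta-\bar\beta|\lesssim|\tr Q-\EE\tr Q|$. Hence
$\EE|\mathcal R(z,H^R)|^2\lesssim p^{-2}$.

\stp{Step 2: the error on $\cO$.} By Step~1, the integral \eqref{ls} is
$O_\PP(p^{-2})$ at $H^R$, and so also at $\widehat H$. Both residuals are
analytic in $z$, so they are $O_\PP(1/p)$ locally uniformly. With
$\hat u=z/\hat\beta=-1/\widehat\cA$, their difference is
$\Delta(\hat u(z))/\hat\beta(z)$. By Theorem~1(i) and Rouch\'e's theorem, any
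compact subset of $\cO\cap\CC^+$ is covered, with probability tending to one,
by the image under $\hat u$ of a fixed compact set. So $\Delta=O_\PP(1/p)$
locally uniformly on $\cO$. A measure in the compact set $\cH$ is determined
by its Stieltjes transform on an open set. Hence $\widehat H\Rightarrow H$ in
probability.

\stp{Step 3: continuation.} Let $\cO_j$ be relatively compact open subsets
increasing to $\cO$. Let $\omega_j(u)$ be the probability that Brownian motion
from $u$ enters $\cO_j$ before it leaves
$D_j=\{u:|u|<j,\ \dist(u,\cS)>1/j\}$. This event is open in path space, so
$\omega_j$ is lower semicontinuous. The function $\Psi$ is analytic off $\cS$
and bounded on $D_j$ by a constant $C_j\ge1$. Optional stopping of the
subharmonic function $\log|\Psi|$ gives
\[
|\Psi(u)|\le C_j\big(\sup\nolimits_{\cO_j}|\Psi|\big)^{\omega_j(u)},\qquad u\in D_j .
\]

If $\Phi(u)\le1$, the open vertical half-line that leaves $u$ away from $\RR$
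lies in $\cO$, and Brownian motion from $u$ hits it immediately. Also, a
component of $K$ has only two real boundary points, and points are polar. So a
path that leaves $K$ without having hit $\cS$ almost surely enters $\cO$
before hitting $\cS$. Thus $\lim_j\omega_j(u_0)\ge1-\theta(u_0)$. Fix $j$ with
$\omega_j>1-\theta(u_0)-\epsilon$ near $u_0$, and use Step~2.
\hfill$\square$

\hd{Proof of Theorem 3.} (i) Since $H$ has an atom at $\sigma^2$, both
$\sigma_p^2$ and $\hat\sigma^2$ tend to $\sigma^2$ in probability. Apply
Lemma~2 at $u_0=\sigma^2$ with $\epsilon/2$, and integrate over a small fixed
circle around $\sigma^2$. With probability tending to one,
\[
\widehat H(\cS)-\frac qp=\frac1{2\pi i}\oint\Delta(u)\,du ,
\]
and the right side is $O_\PP(p^{\theta-1+\epsilon/2})$.

(ii) We may assume that $\epsilon<\theta$. Exhaust the component $K_0$ of $K$
containing $\sigma^2$ by relatively compact, symmetric, simply connected
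domains, and exhaust $K_0\cap(b_1,b_2)$ by compact intervals. This gives $D$
and $\cS'$ as in Lemma~1 with $\overline D\subset K$ and
$\omega_0>\theta-\epsilon$. By lower semicontinuity there is $y'<y$, $y'\ne1$,
with $\min_{\overline D}\Phi_{y',H}>1$. Extra snapshots can only help the
detector, so we may take $n=\lceil p/y'\rceil$.

Let $J=\lfloor\sqrt\ell\rfloor$. As the list, take the quantiles of $H$ at the
levels $j/(J+1)$, $1\le j\le J$, each repeated $\lfloor p/(J+1)\rfloor$ times.
Any spectrum containing this list converges to $H$. Since $\Phi$ is jointly
lower semicontinuous in the measure and in $u$, \eqref{bg} holds for large
$p$. Lemma~1 applies, and $k/2\ge p^{\theta-\epsilon}$ for large $p$.
\hfill$\square$

\medskip
The proof of Theorem~4 uses two elementary facts. First, for real
$u\notin\supp H$ and small $w=x+iv$,
\begin{equation}\label{taylor}
\Phi(u+w)=\Phi(u)+\Phi'(u)x+\tfrac16\Phi''(u)(3x^2-v^2)+O(|w|^3),
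\end{equation}
where primes denote derivatives along $\RR$. Second, if $\Re z>0$ and $A>0$,
the law of sines gives
\begin{equation}\label{sines}
|\arg z|-|\arg(z+A)|\ge\frac A{|z|}\sin|\arg(z+A)| .
\end{equation}

\hd{Proof of Theorem 4(ii).} Let $\delta=C_*(\log\ell/\ell)^{2/3}$. As
$\mathcal E$ is nonincreasing in $n$, we may take
$n=\lfloor(1-\delta)p/y_*\rfloor$. Put $\Phi_*=\Phi_{y_*,H_*}$ and
$D=\{\Phi_*>1-\delta/4\}$. This domain is symmetric and simply connected. It
contains the components $K_-\ni\sigma^2$ and $K_+\ni b_1$ of $\{\Phi_*>1\}$.
Fix $\cS'\subset K_+\cap(b_1,b_2)$.

As the list, take $\lfloor(1-\delta/4)pH_*(\{t\})\rfloor$ copies of $t$ for
$t=\sigma^2$ and $t=b_1$. The left side of \eqref{bg} is at least
$(1+\delta/2)\Phi_*(u)$. Within distance $1/\ell$ of $D$ we have
$\Phi_*\ge1-\delta/4-C/\ell$. So \eqref{bg} holds for large $p$. It remains to
prove that
\begin{equation}\label{neck}
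\omega_0\ge c\,\delta^{3/2},
\end{equation}
with $c$ independent of $C_*$. Then $p^{\omega_0}\ge\ell^{90}$ if $C_*$ is
large, and Lemma~1 finishes the proof.

Write $u=u_*+w$ and $w_\pm=\pm w/(1\mp Aw)$, so that $\pm1/w=1/w_\pm+A$. Let
\[
\Sigma_\pm=\{u:\ |\arg w_\pm|<\pi/3,\ |w_\pm|<r_0\},\qquad Ar_0\le1/2 .
\]
By \eqref{sines}, $3x^2-v^2\ge cA|w|^3$ on $\Sigma_\pm$. We have
$\Phi_*(u_*)=1$ and $\Phi_*'(u_*)=0$. So, for large $A$, \eqref{taylor} shows
that $\overline{\Sigma_\pm}\setminus\{u_*\}\subset K_\pm$. It also shows that
$D$ contains the disc $|w|\le4\rho$, where $\rho=c\sqrt\delta$.

The function $\omega$ is positive and harmonic on $D\setminus\cS'$. It is at
least $c$ on the arc $|w_+|=r_0$ of $\partial\Sigma_+$, by comparison with the
corresponding function for $K_+$. The maximum principle gives
$\omega\ge c\,\Re w_+^{3/2}$ on $\Sigma_+$. By Harnack's inequality,
$\omega\ge c\rho^{3/2}$ for $|w|\le2\rho$. The maximum principle on
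$\Sigma_-\cap\{|w_-|>\rho\}$ now gives
\[
\omega\ge c\rho^3\,\Re\big(w_-^{-3/2}-r_0^{-3}w_-^{3/2}\big).
\]
So $\omega\ge c\rho^3$ at $w_-=r_0/2$. Harnack's inequality in $K_-$ yields
\eqref{neck}. \hfill$\square$

\hd{Proof of Theorem 4(i).} By discarding snapshots, we may take
$n=\lceil(1-\delta)p/y_*\rceil$ with $0\le\delta=o(\ell^{-2/3})$. Choose
sequences $\rho\ge1/\ell$ and $\vartheta$ such that
\[
\delta=o(\rho^2),\qquad\ell\rho^3=o(\vartheta),\qquad\vartheta\to0 .
\]
Fix an integer $L$. We construct a detector whose worst-case error probability
has limit superior at most $C/L$. Letting $L$ grow slowly then proves (i).
Constants are uniform in $H\in\cH$ and in $L$, unless marked otherwise.

\stp{Step 1: a contour.} Write $\Phi_H=\Phi_{y_*,H}$. Fix a compact interval
$J\subset(\sigma^2,b_1)$ centered at $u_*$. On $J$ we have $\Phi_H''\ge c$.
Let $u_H$ be the minimizer of $\Phi_H$ on $J$, which is continuous in $H$.
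Recall that $\Phi_H(u_*)\le1$. Either $\Phi_H'(u_H)=0$, or $u_H$ is an
endpoint of $J$ and $\Phi_H(u_H)\le1-c$. In both cases \eqref{taylor} gives,
for small $w=x+iv$ with $v^2\ge3x^2$,
\begin{equation}\label{cone}
\Phi_H(u_H+w)\le1-c(v^2-3x^2)+C|w|^3 .
\end{equation}
Put
\[
V_\rho(x)=\sqrt{3x^2+\tfrac34\rho^2}\;\Big(1+C_1\sqrt{x^2+\rho^2}\Big).
\]
Let $\Gamma_\rho$ be the positively oriented boundary of the disc $|w|<R_0$
with the two notches $\{|x|\le r_0,\ |v|\ge V_\rho(x)\}$ removed. Choose $C_1$
large, then $r_0\le1/(4C_1)$ small, and then $R_0$ large. By \eqref{cone} and
monotonicity in $|v|$, for all small $\rho\ge0$,
\begin{equation}\label{onG}
\Phi_H(u_H+w)\le1-c(\rho^2+|w|^3)\qquad(w\in\Gamma_\rho).
\end{equation}
Note that $|w|\ge c\rho$ on $\Gamma_\rho$, and that $|v|\ge c|w|$ on the part
of $\Gamma_\rho$ that is not on the circle.

\stp{Step 2: a weight.} With the principal square root, let
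\[
\lambda(w)=\sqrt{w^2+\rho^2}-w,\qquad
\chi(w)=A+\frac1{\lambda(w)+A\rho^2}.
\]
The cuts $\{iv:|v|\ge\rho\}$ lie inside the notches. Off the cuts,
$\Re\lambda>0$ and $2w=\rho^2/\lambda-\lambda$. With $\phi=|\arg\lambda|$,
this identity gives $v^2=x^2\tan^2\phi+\rho^2\sin^2\phi$. If $\phi\ge\pi/3$,
then $v^2\ge\frac43\sin^2\phi\,(3x^2+\frac34\rho^2)$. Hence
$\phi\le\pi/3+C|w|$ on the arcs $|v|=V_\rho(x)$. The same bound is trivial on
the rest of $\Gamma_\rho$, where $|w|\ge r_0$.

If $|\arg\chi|>\pi/3$, two applications of \eqref{sines} give
\[
\phi\ge\frac\pi3+\frac{\sqrt3}2A\Big(\frac{\rho^2}{|\lambda|}+|\lambda|\Big)
\ge\frac\pi3+A|w| .
\]
So, for a large fixed $A$, we have $|\arg\chi|\le\pi/3$ on $\Gamma_\rho$. Also
$|\chi|\ge c/|w|$ on $\Gamma_\rho$, and $|\lambda|\le\rho^2/x$ when $x>0$.
Define
\[
f(w)=\frac1L\sum_{j=1}^L\exp\big(-2^{-j}\chi(w)-\vartheta\,\chi(w)^{3/2}\big).
\]
This function is analytic inside and on $\Gamma_\rho$. It has the following
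properties, where $\epsilon>0$ is arbitrary.
\begin{enumerate}
\item[(a)] $|f(w)|\le e^{-c_L/|w|}$ on $\Gamma_\rho$, with $c_L>0$ depending
on $L$.
\item[(b)] $f\to0$ uniformly on $\Gamma_\rho\cap\{x\ge\epsilon\}$.
\item[(c)] $0<f(t-u)\le e^{-c\vartheta\rho^{-3}}\le p^{-2}$ for $t\in\cS$,
$u\in J$ and large $p$.
\item[(d)] $f\to f^0$ uniformly on bounded subsets of $\{x\le-\epsilon\}$,
where
\[
f^0=\frac1L\sum_{j=1}^Le^{-2^{-j}A}f_{2^{-j}},\qquad f_r(w)=e^{r/(2w)} .
\]
In particular, $f(\sigma^2-u)\ge c$ for $u\in J$ and large $p$.
\end{enumerate}

\stp{Step 3: the detector.} Let $\hat u_0=u_{\widehat H}$ and
$\hat\psi=\psi_{p/n,\widehat H}$. With $u=\hat u_0+w$, put
\begin{equation}\label{det}
\widehat N=p\int f(t-\hat u_0)\,d\widehat H(t)
-\frac n{2\pi i}\oint_{\Gamma_\rho}f(w)
\Big(\widehat\cA(\hat\psi(u))+\frac1u\Big)\hat\psi'(u)\,dw .
\end{equation}
Let $\tilde q$ be the integer nearest to $p-\widehat N/f(\sigma^2-\hat u_0)$,
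or $0$ if the integral is undefined. By (c),
\[
Y_p:=\widehat N-p\int f(t-\hat u_0)\,dH^R(t)
=\widehat N-(p-q)f(\sigma^2-\hat u_0)+o(1).
\]
So $\tilde q=q$ whenever $|Y_p|<c$. Since $\cH$ is compact, it suffices to
consider subsequences with $H^R\Rightarrow H$. We show that $Y_p$ then
converges in law to a centered Gaussian variable of variance at most $C/L$.

\stp{Step 4: linearization.} By \eqref{onG}, the compact set $u_H+\Gamma_0$ is
disjoint from $K$. It also avoids $\{\sigma^2\}\cup\cS$. By Lemma~2, $\Delta$
and its first two derivatives are $O_\PP(p^{-2/3})$ on a fixed neighborhood of
this set. We have
\begin{equation}\label{diff}
\hat\psi(u)-\psi_R(u)=-(p/n)\,u^2\Delta(u),
\end{equation}
and $\Phi_{\widehat H}-\Phi_{H^R}=y_*(u^2\Delta)'$ on $J$. Put $u_p=u_{H^R}$.
Both $u_p$ and $\hat u_0$ tend to $u_H$, and strong convexity gives
$\hat u_0-u_p=O_\PP(p^{-2/3})$.

Fix $I=[0,C_2]$ with $C_2>4b_2+2$. We may assume that $R_0$ was chosen so
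large that every $\psi_R$ maps the circle well away from $I$. By \eqref{onG},
\eqref{kap} and $\delta=o(\rho^2)$,
\begin{equation}\label{far}
\Phi_R(u_p+w)<1,\qquad\dist(\psi_R(u_p+w),I)\ge c|w|^4\qquad(w\in\Gamma_\rho).
\end{equation}
With probability tending to one, the same holds with $\hat u_0$ in place of
$u_p$.

The event $\Omega=\{\|\widehat R\|\le C_2-1\}$ has probability tending to one.
Apply Theorem~1(iii) and the Poincar\'e inequality to a smooth cutoff of
$x\mapsto1/(x^2-z)$. For $\xi=n(\widehat\cA-\cA_R)$ and bounded $z$, this
gives
\begin{equation}\label{xi}
\EE\big[|\xi(z)|1_\Omega\big]\le C\dist(z,I)^{-7}.
\end{equation}
By the mean value inequality, $\xi$ and $\xi'$ are $O_\PP(\ell^C)$ uniformly
for bounded $z$ with $\dist(z,I)\ge\ell^{-5}$.

On the contour, $\cA_R(\psi_R(u))=-1/u$, so
$\cA_R'(\psi_R(u))\psi_R'(u)=u^{-2}$. Taylor's formula and \eqref{diff} give,
uniformly,
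\[
n\Big(\widehat\cA(\hat\psi(u))+\frac1u\Big)\hat\psi'(u)
=\xi(\psi_R(u))\psi_R'(u)-p\Delta(u)+O_\PP(p^{-1/3}\ell^C).
\]
By Cauchy's formula,
$\int f(t-\hat u_0)\,d(\widehat H-H^R)=-(2\pi i)^{-1}\oint f\Delta\,dw$. The
terms in $\Delta$ therefore cancel in $Y_p$. Replacing $\hat u_0$ by $u_p$
costs $o_\PP(1)$, and we obtain
\[
Y_p=-\frac1{2\pi i}\oint_{\Gamma_\rho}f(w)\,
\xi(\psi_R(u_p+w))\,\psi_R'(u_p+w)\,dw+o_\PP(1).
\]

\stp{Step 5: the limit and its variance.} By (a), \eqref{far} and \eqref{xi},
the part of the integral with $|w|\le\epsilon$ has mean modulus on $\Omega$ at
most $C\sup_{0<t\le\epsilon}t^{-28}e^{-c_L/t}$. This tends to $0$ with
$\epsilon$, uniformly in $p$. The remaining part with $x>0$ is $o_\PP(1)$ by
(b).

By \eqref{xi}, $\xi1_\Omega$ is tight among analytic functions on
$\CC\setminus I$, so Theorem~1(ii) holds locally uniformly. In the variable
$u$, the covariance of $\xi_\infty(\psi(u))\psi'(u)$ is
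$-\partial_u\partial_{u'}\log\kappa(u,u')$. Using (d), we conclude that $Y_p$
converges in law to a centered real Gaussian variable with variance
\[
\frac1{4\pi^2}\oint\!\oint f^0(w)f^0(w')\,
\partial_w\partial_{w'}\log\kappa(u_H+w,u_H+w')\,dw\,dw' .
\]
Both integrals run over the left loop of $\Gamma_0$.

We may replace the two curved arcs of this loop by the segments $|v|=3|x|$.
Indeed, in the region swept out, $\Re\kappa\ge c(|w|^3+|w'|^3)$ and $f^0$
vanishes at $0$ faster than any power. Put $\gamma=|\Phi_H'(u_H)|$. On the new
loop, \eqref{cone} and the dichotomy of Step~1 give
$1-\Phi_H(u_H+w)\ge c(\gamma^2+|w|^2)$. By \eqref{kap},
\[
\Re\kappa\ge c(\gamma+|w|+|w'|)^2,\qquad
|\partial_w\kappa|\le C(\gamma+|w|+|w'|).
\]
Therefore $|\partial_w\log\kappa|\le C|ww'|^{-1/2}$.

Let $r\le r'\le1$. Integrate by parts in $w'$, and use
$\oint\partial_w\log\kappa\,dw=0$, which holds because $\Re\kappa>0$ for
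$w'\ne0$. We get
\begin{align*}
\Big|\oint\!\oint f_r(w)f_{r'}(w')\,\partial_w\partial_{w'}\log\kappa\,dw\,dw'\Big|
&=\Big|\oint\!\oint(f_r(w)-1)f_{r'}'(w')\,\partial_w\log\kappa\,dw\,dw'\Big|\\
&\le C\oint\frac{|f_r(w)-1|}{|w|^{1/2}}|dw|
\oint\frac{|f_{r'}'(w')|}{|w'|^{1/2}}|dw'|\le C\sqrt{r/r'} .
\end{align*}
The last step uses $|f_r(w)-1|\le\min(2,r/|w|)$ and
$|f_r'(w)|\le r|w|^{-2}e^{-cr/|w|}$. The variance is thus at most
$CL^{-2}\sum_{j,j'}2^{-|j-j'|/2}\le C/L$. This proves (i).

In the final assertion of the theorem, the upper bound on $\delta_p$ follows
from (ii). If the lower bound failed, then along a subsequence the sample size
$(1-\delta_p)p/y_*-1$ would satisfy the hypothesis of (i) while
$\mathcal E>\alpha$, which is impossible. \hfill$\square$

\hd{Proof of Proposition 1.} Since $K$ is bounded, $\theta<1$. With each of
its points, $K$ contains the vertical segment joining that point to $\RR$. So
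the component of $\sigma^2$ meets $\cS$ if and only if
$[\sigma^2,b_1]\subset K$. On this interval $\Phi$ is continuous with values
in $(0,\infty]$, so the condition is $y>\tilde y$. \hfill$\square$

\hd{Proof of Proposition 2.} (i) Here $K$ is the disc of radius
$\sigma^2\sqrt y$ about $\sigma^2$. After rescaling, $\theta$ is the harmonic
measure at $0$ of the slit $[r,1)$ in the unit disc. The map
$w\mapsto\big(4r/(1+r)^2-4w/(1+w)^2\big)^{1/2}$ sends the slit disc onto the
right half-plane. It sends $0$ to $2\sqrt r/(1+r)$, and the slit to the
segment with endpoints $\pm i(1-r)/(1+r)$. Hence
$\theta=\frac2\pi\arcsin\frac{1-r}{1+r}$, which is the stated value.

(ii) Let $\mathcal G_\infty$ be the Green function of $\CC\setminus\cS$ with
pole at infinity. For large $y$ we have $c\sqrt y\le|u|\le C\sqrt y$ on
$\partial K$, so $\mathcal G_\infty=\frac12\log y+O(1)$ there. Optional
stopping gives
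$\mathcal G_\infty(\sigma^2)=(1-\theta)(\frac12\log y+O(1))$. Finally,
$\mathcal G_\infty(\sigma^2)=
\operatorname{arccosh}\frac{b_1+b_2-2\sigma^2}{b_2-b_1}$. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{BCY} Z. D. Bai, J. Chen and J. Yao, On estimation of the population
spectral distribution from a high-dimensional sample covariance matrix,
{\em Aust. N. Z. J. Stat.} 52 (2010).
\bibitem{BS98} Z. D. Bai and J. W. Silverstein, No eigenvalues outside the
support of the limiting spectral distribution of large-dimensional sample
covariance matrices, {\em Ann. Probab.} 26 (1998).
\bibitem{BS99} Z. D. Bai and J. W. Silverstein, Exact separation of
eigenvalues of large dimensional sample covariance matrices,
{\em Ann. Probab.} 27 (1999).
\bibitem{BS04} Z. D. Bai and J. W. Silverstein, CLT for linear spectral
statistics of large-dimensional sample covariance matrices,
{\em Ann. Probab.} 32 (2004).
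\bibitem{BZ} Z. D. Bai and W. Zhou, Large sample covariance matrices without
independence structures in columns, {\em Statist. Sinica} 18 (2008).
\bibitem{BaS} J. Baik and J. W. Silverstein, Eigenvalues of large sample
covariance matrices of spiked population models,
{\em J. Multivariate Anal.} 97 (2006).
\bibitem{BBH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix
concentration inequalities and free probability, {\em Invent. Math.} 234
(2023); arXiv:2108.06312.
\bibitem{Bia} P. Biane, On the free convolution with a semi-circular
distribution, {\em Indiana Univ. Math. J.} 46 (1997).
\bibitem{Bou} P. Bourgade, Extreme gaps between eigenvalues of Wigner
matrices, {\em J. Eur. Math. Soc.} 24 (2022).
\bibitem{BEYY} P. Bourgade, L. Erd\H{o}s, H.-T. Yau and J. Yin, Fixed energy
universality for generalized Wigner matrices,
{\em Comm. Pure Appl. Math.} 69 (2016).
\bibitem{Dei} B. Deitmar, Estimation of population linear spectral statistics
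by Marchenko--Pastur inversion, arXiv:2504.03390.
\bibitem{ElK} N. El Karoui, Spectrum estimation for large dimensional
covariance matrices using random matrix theory, {\em Ann. Statist.} 36 (2008).
\bibitem{FOW} M. Fanizza, R. O'Donnell and C. Wadhwa, Spectrum estimation is
almost as hard as tomography, arXiv:2607.29680.
\bibitem{GH} Y. Grabovsky and N. Hovsepyan, Explicit power laws in analytic
continuation problems via reproducing kernel Hilbert spaces, arXiv:1907.13325.
\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, A new application of random
matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group,
{\em Ann. of Math.} 162 (2005).
\bibitem{KO} W. K\"onig and N. O'Connell, Eigenvalues of the Laguerre process
as non-colliding squared Bessel processes,
{\em Electron. Commun. Probab.} 6 (2001).
\bibitem{KN} S. Kritchman and B. Nadler, Non-parametric detection of the
number of signals: hypothesis testing and random matrix theory,
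{\em IEEE Trans. Signal Process.} 57 (2009).
\bibitem{LSY} B. Landon, P. Sosoe and H.-T. Yau, Fixed energy universality of
Dyson Brownian motion, {\em Adv. Math.} 346 (2019).
\bibitem{MP} V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for
some sets of random matrices, {\em Math. USSR-Sb.} 1 (1967).
\bibitem{Mes} X. Mestre, Improved estimation of eigenvalues and eigenvectors
of covariance matrices using their sample estimates,
{\em IEEE Trans. Inform. Theory} 54 (2008).
\bibitem{NE} R. R. Nadakuditi and A. Edelman, Sample eigenvalue based
detection of high-dimensional signals in white noise using relatively few
samples, {\em IEEE Trans. Signal Process.} 56 (2008).
\bibitem{OMH} A. Onatski, M. J. Moreira and M. Hallin, Asymptotic power of
sphericity tests for high-dimensional data, {\em Ann. Statist.} 41 (2013).
\bibitem{SB} J. W. Silverstein and Z. D. Bai, On the empirical distribution of
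eigenvalues of a class of large dimensional random matrices,
{\em J. Multivariate Anal.} 54 (1995).
\bibitem{SC} J. W. Silverstein and P. L. Combettes, Spectral theory of large
dimensional random matrices applied to signal detection, technical report
(1990), posted on arXiv in 2022; short version in
{\em IEEE Trans. Signal Process.} 40 (1992), 2100--2105.
\bibitem{YKN} J. Yao, A. Kammoun and J. Najim, Estimation of the covariance
matrix of large dimensional data, arXiv:1201.4672.
\end{thebibliography}

\end{document}
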